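# The Cost of Linear Factoring: Tight Bounds for Backpropagation in the Lambda-Calculus with Linear Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunel, Mazza and Pagani express backpropagation as a transformation of simply typed λ-terms. Its efficiency rests on linear factoring, the rule $z^*t+z^*u\to z^*(t+u)$. Their linear bound on the number of reduction steps does not count the uses of associativity and commutativity that bring two calls together. We determine what these cost for their transformation. If either law is missing, the result may be forced to have exponentially many summands. If both are present and counted, there are computational graphs of size $N$ on which every reduction strategy takes $\Omega(N\log N)$ steps, even when β-reduction and arithmetic are free. Conversely, a higher-order program with $n$ inputs, call-by-value running time $m$ and at most $w\ge2$ free variables per subterm can be differentiated in $O(n+m\log w)$ steps, and the factor $\log w$ is optimal. For a restricted class of strategies, we identify the cost on each maximally shared, numeral-free graph with the size of its smallest point-free program, up to a constant factor and a linear term. Finally, we give a recurrent network on which reducing the layer before unrolling it is asymptotically faster than any strategy that first builds a computational graph.

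## 1 Introduction

The appeal of backpropagation is that a gradient costs only a constant times as much as the function being differentiated. A theory of differentiable programming should explain why this remains true for programs with higher-order features. Implementations obtain it by accumulating derivatives in mutable memory. Brunel, Mazza and Pagani [1] proposed an explanation by rewriting alone. Their transformation $\overleftarrow{\mathbf D}$ pairs each real number with a linear map, its *backpropagator*, and their calculus fuses two calls to the same backpropagator by *linear factoring*. Their Theorem 5.6 and Corollary 5.7 state that, if $t$ reduces in $m$ steps to a computational graph $G$, then $\overleftarrow{\mathbf D}(t)$ yields the gradient in $O(m+|G|)$ steps.

Factoring applies only when the two calls are the two arguments of one addition. The calculus of [1] has no associativity or commutativity rule, and its Sect. 4 says that none is needed. The proof of its Lemma 5.5, however, factors one long sum against another at the price of one step per common variable. The linear bound thus assumes that sums are rearranged for free. This assumption matters, because delivering each contribution to its accumulator is exactly the job that mutable memory performs.

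We ask how much of the bound survives when rewriting has to do this job too. The answer has four parts.

1. **Both laws are needed.** Without either one, the factored form promised in [1] may be unreachable (Proposition 2).
2. **The overhead is logarithmic.** With both laws, and a unit law, $O(n+m\log w)$ steps suffice. Here $n$ is the number of inputs, $m$ is the call-by-value running time, and $w$ bounds the number of free variables of a subterm (Theorem 6). In the worst case no strategy does better, however large $m$ is compared with $w$ (Theorem 9 and Corollary 10).
3. **Factoring costs as much as eliminating variables.** Consider strategies that neither copy partly evaluated backpropagators nor merge identical definitions. On each maximally shared, numeral-free graph, their optimal cost is the size of the smallest point-free program for the graph, up to a constant factor and a linear term (Theorem 8).
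4. **Modularity can save the logarithm.** For a family of recurrent networks of unrolled size $N$, reducing the transformed layer first takes $O(N)$ steps. Every strategy that passes through a computational graph takes $\Omega(N\log N)$ (Theorem 11).

The lower bounds count rewriting steps for $\overleftarrow{\mathbf D}$. They do not bound the time of machines with mutable arrays, and they do not affect the correctness of the gradient computed in [1].

**Related work.** Smeding and Vákár [9] observed that it is unclear how to implement the semantics of [1] efficiently. They modify the transformation to give backpropagators identifiers, which yields logarithmic overhead with search trees and constant overhead with mutable arrays. Krawiec et al. [5] reach a closely related algorithm. These are upper bounds for modified transformations. We know of no published lower bound covering all strategies for the original one.

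Our upper bound adapts the amortized addition of sparse cotangents in Efficient CHAD [10], where immutable environments also cost a logarithm. We combine it with the compilation scheme of the categorical abstract machine [2]. Differentiation of point-free programs is the subject of Elliott's work [3], and $N\log N$ is a familiar cost of translating λ-terms into combinators [4].

The closest lower bound is due to Sleator, Tarjan and Thurston [8]. They showed that rearranging a sum of $N$ variables may require $\Omega(N\log N)$ uses of associativity and commutativity, and our Lemma 3 is a version of their encoding. Two obstacles separate their theorem from ours. First, a λ-calculus strategy may rearrange a sum once and reuse it many times, or call a backpropagator repeatedly instead of factoring. Second, our hard graphs repeat a single layer, so a direct counting argument charges for one layer only. We count within time windows instead, an idea that also appears in the study of network emulation with recomputation [7].

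**Contents of the paper.** Sects. 2 and 3 present the problem and our method informally. Sect. 4 fixes the calculus. Sect. 5 translates reductions into point-free programs and back. Sect. 6 analyzes the hard network, and Sect. 7 discusses what remains open.

## 2 A Short Introduction to Linear Factoring

The backpropagator of a sum $x+y$ is $\lambda a.\,x^*a+y^*a$, where $x^*$ and $y^*$ are those of the arguments. In the graph $z_{i+1}=z_i+z_i$, each backpropagator therefore calls the previous one twice, and naive evaluation is exponential. Factoring replaces $z_i^*a+z_i^*a$ with $z_i^*(a+a)$ and makes evaluation linear.

In that example the two calls happen to be adjacent. For $(x+y)+x$ they are not, and some preparation is necessary:

$$(x^*a+y^*a)+x^*a\ \to\ (y^*a+x^*a)+x^*a\ \to\ y^*a+(x^*a+x^*a)\ \to\ y^*a+x^*(a+a).$$

In general, the pending calls form a binary tree, which the strategy must keep reorganizing by local moves.

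## 3 Our Approach: Reading Reductions Backwards

Let us erase the arguments of the calls above and read the reduction from right to left:

$$\langle y,x\rangle\ \leadsto\ \langle y,\langle x,x\rangle\rangle\ \leadsto\ \langle\langle y,x\rangle,x\rangle\ \leadsto\ \langle\langle x,y\rangle,x\rangle .$$

Two additions now produce $(x+y)+x$. Factoring has become copying, and inlining a backpropagator has become executing an operation. Thus a reduction computing the gradient contains a program for the original function, and this program moves its data around without using variables.

The correspondence also works in the other direction, which gives our upper bounds. For lower bounds, the difficulty is that one step under a λ may account for many moves of the extracted program. In Sect. 6 we isolate a family of indispensable moves to which each step contributes at most twice.

## 4 The Calculus

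**Terms and types.** Types are built by $\times$ and $\to$ from the type $\mathsf R$ of reals and the type $\mathsf R^\bot$ of linear maps from $\mathsf R$ to a type $\mathsf V$ of gradients. In [1], $\mathsf V$ is a power of $\mathsf R$; we treat it as atomic. Terms are

$$t,u::=x\mid\underline r\mid\lambda x.t\mid tu\mid\langle t,u\rangle\mid t[x:=u]\mid t[\langle x,y\rangle:=u]\mid t+u\mid f(t_1,\dots,t_k)\mid\mathbf 0 .$$

Sums have type $\mathsf R$ or $\mathsf V$, and $\mathbf 0$ has type $\mathsf V$. We fix finitely many differentiable primitives $f$ of positive arity, including multiplication, together with symbols $\partial_if$ for their derivatives. *Values* $v$ are variables, numerals, abstractions and pairs of values. The letters $\alpha,\gamma,\theta$ denote lists of explicit substitutions, also called bindings. A *program* is a term of type $\mathsf R$ whose free variables $x_1,\dots,x_n$ have type $\mathsf R$ and which involves neither $\mathsf R^\bot$ nor $\mathsf V$.

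**Rewriting rules.** The following rules of [1] apply in any context, without capture of variables.

$$\begin{array}{lrcl}
(\beta)&(\lambda x.t)\alpha\;u&\to&t[x:=u]\alpha\\
(\mathrm{pair})&s[\langle x,y\rangle:=\langle t,u\rangle\alpha]&\to&s[x:=t][y:=u]\alpha\\
(\mathrm{sub})&\mathsf C\{x\}[x:=v\alpha]&\to&\mathsf C\{v\}[x:=v]\alpha\\
(\mathrm{gc})&t[x:=v\alpha]&\to&t\alpha\qquad(x\notin\mathrm{fv}(t))\\
(\mathrm{lin})&t[a:=v\alpha]&\to&t\{v/a\}\alpha\\
(\eta)&t&\to&\lambda y.ty\\
(\eta_\times)&t[x:=\langle u,u'\rangle]&\to&t[x:=\langle y,y'\rangle][\langle y,y'\rangle:=\langle u,u'\rangle]\\
(\mathrm{fac})&(z^*\alpha\;t)\gamma+(z^*\alpha'\;t')\gamma'&\to&(z^*(t+t'))\alpha\gamma\alpha'\gamma'
\end{array}$$

Here $z^*$ is a variable of type $\mathsf R^\bot$, and $a$ is a linear variable, that is, the real parameter of a backpropagator. Arithmetic rules evaluate $+$ and function symbols on numerals. The rule of [1] for adding tuples is omitted, since it can never fire in the reductions covered by our lower bounds. We add three rules:

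$$(\mathrm A)\ \ (t+u)+s\leftrightarrow t+(u+s),\qquad(\mathrm C)\ \ t+u\to u+t,\qquad(\mathrm U)\ \ t+\mathbf 0\to t .$$

*Structural equivalence* is the congruence generated by

$$\begin{array}{ll}
t[x:=u][y:=s]\equiv t[y:=s][x:=u]&(y\notin\mathrm{fv}(u),\ x\notin\mathrm{fv}(s)),\\
t[x:=u][y:=s]\equiv t[x:=u[y:=s]]&(y\notin\mathrm{fv}(t)),\\
(t\,\square\,t')[x:=u]\equiv t[x:=u]\,\square\,t'&(x\notin\mathrm{fv}(t')),\text{ and symmetrically},\\
t[x:=u]\equiv t'[x:=u][y:=u].&
\end{array}$$

The symbol $\square$ stands for application, sum, product or pairing. In the last line, $t'$ is $t$ with some occurrences of $x$ renamed to a fresh $y$. A use of this line from right to left is called a *merge*.

We allow $\equiv$ at any moment and at no cost, and the bindings moved by its first three lines may be pair patterns. We also let rules fire without requiring that a sum contain only one linear variable. The proofs in [1] rely on both liberties, and both make lower bounds stronger.

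**The transformation.** We have $\overleftarrow{\mathbf D}(\mathsf R)=\mathsf R\times\mathsf R^\bot$, and $\overleftarrow{\mathbf D}$ commutes with all constructors except the following:

$$\begin{aligned}
\overleftarrow{\mathbf D}(\underline r)&=\langle\underline r,\lambda a.\mathbf 0\rangle,\\
\overleftarrow{\mathbf D}(t_1+t_2)&=\langle y_1+y_2,\ \lambda a.\,y_1^*a+y_2^*a\rangle\,[\langle y_i,y_i^*\rangle:=\overleftarrow{\mathbf D}(t_i)]_{i\le2},\\
\overleftarrow{\mathbf D}(f(\mathbf t))&=\Big\langle f(\mathbf y),\ \lambda a.\textstyle\sum_{i\le k}y_i^*(\partial_if(\mathbf y)\cdot a)\Big\rangle\,[\langle y_i,y_i^*\rangle:=\overleftarrow{\mathbf D}(t_i)]_{i\le k}.
\end{aligned}$$

This sum, like our tuples, is bracketed to the right. For a program $t$ and a point $\mathbf r\in\mathbb R^n$, the term considered in [1, Corollary 5.7] is

$$\mathrm{Grad}(t,\mathbf r)=(z^*\underline1)\big[\langle z,z^*\rangle:=\overleftarrow{\mathbf D}(t)[x_j:=\langle x_j,\lambda a.x_j^*a\rangle]_{j\le n}\big][x_j:=\underline{r_j}]_{j\le n}.$$

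A *result* is a term $S\alpha$, where $S$ is a sum of calls $x_j^*u$ to the free variables, in any order and bracketing. It is *factored* if no variable is called twice in $S$. An *evaluation* is a reduction to a factored result in which $\alpha$ is empty and all arguments are numerals. The empty sum is $\mathbf 0$. Our upper bounds provide evaluations, while our lower bounds ask only for a factored result. The latter therefore also apply to the symbolic form in [1, Theorem 5.6].

Terms have their usual set-theoretic *denotation*, with $\mathsf V$ interpreted as $\mathbb R^n$ and $x_j^*$ as the $j$-th injection.

**Graphs.** A *computational graph* is a program whose subterms all have type $\mathsf R$. Its *nodes* are its inputs and its occurrences of numerals, sums and primitives. Substituting away all bindings turns each node into a first-order expression, its *unfolding*. We write $U(G)$ for the unfolding of the whole graph. We call $G$ *maximally shared* if distinct nodes have distinct unfoldings.

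A point $\mathbf r$ *separates* $G$ if nodes with distinct unfoldings have distinct gradients at $\mathbf r$. This prevents merges from exploiting numerical coincidences. Our lower bounds on reductions of $\mathrm{Grad}(G,\mathbf r)$ assume:

> $(\star)$ $G$ has no numerals, and either $\mathbf r$ separates $G$ or the reduction makes no merge.

A reduction is *conservative* if it makes no merge and never copies an abstraction inside which (β), (fac), (A) or (C) has been fired. A (sub) step followed at once by (gc) on the same binding counts as moving the value, not as copying it.

**Combinators.** Point-free programs, or *combinators*, are given by

$$P,Q::=\mathsf{id}\mid\mathsf{fst}\mid\mathsf{snd}\mid P;Q\mid\langle P,Q\rangle\mid f\mid\underline r ,$$

where from now on $f$ may also be $+$. They act on binary trees whose leaves are expressions. The composite $P;Q$ runs $P$ first, and $\langle P,Q\rangle$ pairs the outputs of $P$ and $Q$ on the same input. The combinator $f$ sends a tuple of leaves $\langle e_1,\dots,e_k\rangle$ to the leaf $f(e_1,\dots,e_k)$, and $\underline r$ is constant.

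The size $|P|$ is the number of constructors. We write $\kappa(G)$ for the least size of a combinator that sends some tree of pairwise distinct variables to $U(G)$. Logarithms are in base 2.

## 5 The Cost of the Backpropagation Transformation

### 5.1 From Reductions to Combinators

A *move* is one of the following transformations, applied to any subtree:

- a *rotation* $\langle\langle A,B\rangle,C\rangle\leftrightarrow\langle A,\langle B,C\rangle\rangle$;
- a *swap* $\langle A,B\rangle\leadsto\langle B,A\rangle$;
- a *copy* $e\leadsto\langle e,e\rangle$ of a leaf;
- an *operation* $\langle e_1,\dots,e_k\rangle\leadsto f(e_1,\dots,e_k)$ on leaves.

A *run* is a sequence of moves starting from a given tree.

**Lemma 1 (extraction).** *Assume $(\star)$. A reduction from $\mathrm{Grad}(G,\mathbf r)$ to a result determines a run from the tree of variables called in that result to the leaf $U(G)$, with the following properties.*

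1. *Each rotation, swap and copy is tagged with a step of the reduction, respectively of kind (A), (C) and (fac). Several moves may have the same tag.*
2. *For each tag $\sigma$ there is a tagged run $B_\sigma$, ending in a single leaf, whose first move and no other has tag $\sigma$. Every move tagged $\sigma$ begins a segment of consecutive moves that performs $B_\sigma$, tags included, on one subtree.*
3. *If the reduction is conservative, the run is no longer than the reduction.*

*Proof.* In $\mathrm{Grad}(G,\mathbf r)$, every abstraction has type $\mathsf R^\bot$, and the types of variables and pairs are built from $\mathsf R$ and $\mathsf R^\bot$ by products. All rules preserve these properties. Hence, going upwards from a subterm of type $\mathsf V$, one crosses only sums and bodies of bindings until one reaches an abstraction or the root. We call that abstraction, or the root, the *host* of the subterm.

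We annotate each abstraction, and the root, with a run ending in a single leaf. Each occurrence of a subterm then has a *meaning*, defined as follows.

- A term of type $\mathsf R$ has a dummy meaning.
- The free variable $x_j^*$ means $x_j$. An abstraction means the final leaf of its run.
- A call $uu'$ means the one-leaf tree labelled by the meaning of $u$.
- A pair, or a sum of type $\mathsf V$, means the pair of the meanings of its components.
- A term $t[\cdots:=u]$ means what $t$ does, the bound variables taking their meanings from $u$.

We maintain two invariants.

(I) The run of each host starts from the meaning of its body. The run of the root ends in $U(G)$.

(II) If an abstraction means $e$, then $e$ is the unfolding of a node, and the abstraction denotes $a\mapsto a\nabla e(\mathbf r)$. Here variables introduced by bindings denote their definitions, and enclosing λ-bound variables are arbitrary.

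Meanings and denotations pass through pairs and bindings in the same way. Therefore (II) extends to every subterm, or component of a subterm, of type $\mathsf R^\bot$.

Initially, the backpropagator of each sum or primitive carries the corresponding operation. The abstractions $\lambda a.x_j^*a$ and the root carry empty runs. Invariant (I) is immediate, and (II) is the chain rule. Annotations then evolve as follows.

- For (A), (C) or (fac) at type $\mathsf V$, the old meaning of the host's body is obtained from the new one by a rotation, a swap or a copy. We put this move, tagged with the step, at the front of the host's run.
- For (β), a leaf in the meaning of the host's body is replaced by the meaning of the body of the applied abstraction. We put the run of that abstraction, acting at this position, at the front of the host's run.
- For (η), the new abstraction receives the empty run.
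- For a merge, the two definitions are the same term in the same environment, so they have the same denotation. By (II) and separation, they have the same meaning. We keep the annotations of one of them.
- Every other step or equivalence carries annotations along with their abstractions and changes no meaning.

In each case (I) is preserved, and no run changes its final leaf. Denotations are preserved too; for (fac) this uses the linearity given by (II). Hence (II) is preserved. The required run is the last annotation of the root, and it satisfies (1).

For (2), let $B_\sigma$ be the run of the host just after step $\sigma$. Its other moves are older than $\sigma$. Afterwards, runs are only extended at the front, discarded, copied whole or inserted whole into other runs. So each occurrence of $\sigma$ remains followed by the rest of $B_\sigma$.

For (3), give the root the length of its run as weight. Give an abstraction whose run has length $q$ the weight $\max(q-1,0)$. The total weight starts at zero. A conservative reduction copies only abstractions of weight zero, and each (A), (C), (fac) or (β) step raises the total by at most one. ∎

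The first consequence is that neither law can be left out. We use the classical fact that, for Thue's morphism $a\mapsto abc$, $b\mapsto ac$, $c\mapsto b$, no iterated image of $a$ has a factor $uu$ with $u$ nonempty [6, Chapter 2].

**Proposition 2.** *For each $T\ge1$ there is a graph $G$ of size $O(T)$, with three inputs, such that the following holds at every $\mathbf r$. If a reduction from $\mathrm{Grad}(G,\mathbf r)$ to a result avoids (A), or avoids (C), then the result has $3\cdot2^{T-1}$ summands.*

*Proof.* Take inputs $a_0,b_0,c_0$, output $a_T$, and

$$d_i=a_i+b_i,\qquad a_{i+1}=d_i+c_i,\qquad b_{i+1}=a_i+c_i,\qquad c_{i+1}=b_i .$$

The gradient of a node counts the occurrences of each input in its unfolding. For $i\ge1$, the unfoldings of $a_i,b_i,d_i$ have $3\cdot2^{i-1}$, $2^i$ and $5\cdot2^{i-1}$ leaves. Equal lengths occur only among the inputs and between $d_0$ and $b_1$, and there the letters differ. So every point separates $G$. Also, the two arguments of each addition have different gradients.

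It suffices to show that the extracted run has no copy, since the other moves preserve the number of variable occurrences. Suppose it has one, and consider the last.

Without swaps, the word of variables read from left to right never changes after that copy. It contains a square, whereas the word of $U(G)$ is square-free.

Without rotations, identify pairing with $+$. After the last copy the tree is then constant up to reordering children, and some vertex has two isomorphic children. There is no such vertex in $U(G)$. ∎

A move may act deep inside a tree, and spelling out its position each time would be expensive. The next lemma, in the spirit of [8], avoids this.

**Lemma 3.** *If a run of length $q$ leads from a tree with $n$ leaves to another tree, then some combinator of size $O(n+q)$ sends the first tree to the second.*

*Proof.* We maintain a combinator with exactly one hole $\square_v$ for each vertex $v$ of the current tree. The invariant is as follows. If the holes are filled with arbitrary functions $h_v$ on trees, the combinator sends the initial tree to $H(\mathrm{root})$, where

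$$H(v)=h_v(e)\ \text{ at a leaf labelled }e,\qquad H(v)=h_v\langle H(v_0),H(v_1)\rangle\ \text{ at a vertex with children }v_0,v_1 .$$

Initially, take $P_v=\square_v$ at leaves and $P_v=\langle\mathsf{fst};P_{v_0},\ \mathsf{snd};P_{v_1}\rangle;\square_v$ elsewhere. Treat a move at $v$ as follows.

- For a swap, replace $\square_v$ with $\langle\mathsf{snd},\mathsf{fst}\rangle;\square_v$.
- For a copy, replace $\square_v$ with $\langle\square_{v_0},\square_{v_1}\rangle;\square_v$.
- For an operation, fill the holes strictly below $v$ with $\mathsf{id}$ and replace $\square_v$ with $f;\square_v$.
- For a rotation that removes $u=\langle A,B\rangle$ and creates $u'=\langle B,C\rangle$, fill $\square_u$ with $\mathsf{id}$ and replace $\square_v$ with $\langle\mathsf{fst};\mathsf{fst},\ \langle\mathsf{fst};\mathsf{snd},\ \mathsf{snd}\rangle;\square_{u'}\rangle;\square_v$. The opposite rotation is symmetric.

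Subtrees that are merely moved keep their holes. In each case the new invariant is an instance of the old one, and the size grows by $O(1)$. At the end we fill all holes with $\mathsf{id}$. ∎

### 5.2 From Combinators to Reductions

We measure the running time of a program with the standard call-by-value big-step semantics $E\vdash u\Downarrow v$. Its values are nodes, pairs and closures. Each input is a node, and each evaluation of a numeral, sum or primitive creates a new node. Let $m(t)$ be the number of judgments in the derivation for $t$. The *width* of $t$ is the largest number of free variables of a subterm.

A *tape* is a list of bindings to values that binds, for each node $z$, a variable $z^*$ to the backpropagator $B_z$ of $z$. For an input, $B_z$ is $\lambda a.x_j^*a$. For a numeral, it is $\lambda a.\mathbf 0$. For an operation on nodes $z_1,\dots,z_k$, it is $\lambda a.\sum_iz_i^*(\underline{c_i}\cdot a)$, where the $c_i$ are the local partial derivatives. These factors are absent for a sum.

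**Lemma 4 (forward phase).** *$\mathrm{Grad}(t,\mathbf r)$ reduces in $O(n+m(t))$ steps to $(z^*\underline1)\theta$, where $z$ is the output node and $\theta$ is a tape with $O(n+m(t))$ bindings.*

*Proof.* We represent semantic values by terms. A node $z$ of value $q$ is represented by $\langle\underline q,z^*\rangle$ or, before it has received a name, by the *fresh* pair $\langle\underline q,B_z\rangle$. Pairs are represented componentwise. A closure of $\lambda x.u$ is represented by $\lambda x.\overleftarrow{\mathbf D}(u)$, with its free variables bound to representatives that have no fresh part.

Whenever a representative $W$ with a fresh part becomes bound to a variable, we *name* it. If $W=\langle\underline q,B_z\rangle$, the rules $(\eta_\times)$, (pair) and (sub) turn it into $\langle\underline q,z^*\rangle$ and create the binding of $z^*$. If $W=\langle W_1,W_2\rangle$, we apply $(\eta_\times)$ and (pair), name the components that need it, and substitute them back. We begin by substituting the $\underline{r_j}$ and naming the inputs, in $O(n)$ steps.

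Suppose that $E\vdash u\Downarrow v$ and that the free variables of $u$ are bound to named representatives of their values. We show by induction on the derivation that $\overleftarrow{\mathbf D}(u)$ reduces to $W\alpha$, where $W$ represents $v$ and $\alpha$ binds only values. Throughout, $\equiv$ moves such lists out of pairs and definitions.

- A variable takes one (sub) step. A numeral or an abstraction takes none.
- For a pair, we reduce both components.
- For an application or a binding, we reduce the operands, apply (β) or (pair) if needed, name the bound representatives, and reduce the body.
- For an operation, we reduce the arguments and apply (pair) to each. If an argument is fresh, $y_i^*$ becomes the name of its backpropagator. Otherwise we substitute the existing name for $y_i^*$. We then substitute the numerals and do the arithmetic, which leaves a fresh representative.

Apart from naming, each judgment costs $O(1)$ steps. Representatives with fresh parts are never copied. So each pair constructor visited by naming was created by one judgment and is visited once, and naming costs $O(m(t))$ in total. A final (pair) step, possibly followed by (sub), gives the stated form. ∎

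A combinator *computes* a node $z$ if it sends a tree of distinct inputs and blank leaves to $z$. Here each operation on which the output depends must be read as producing a node of the tape from the arguments of that node.

**Lemma 5 (backward phase).** *If $P$ computes $z$ and the tape $\theta$ has $b$ bindings, then $(z^*\underline1)\theta$ has an evaluation of length $O(|P|+b)$. Its coefficients are the partial derivatives of $z$, missing coefficients being zero.*

*Proof.* Let $X$ be a set of positions of non-blank leaves in a tree, and let $\|X\|$ be the number of their prefixes. We write $\Sigma X$ for any sum obtained by deleting the other leaves, contracting unary vertices, and replacing each remaining node $y$ with a call $y^*\underline q$ on some numeral. We put $\Sigma\emptyset=\mathbf 0$.

First, for two sets in the same tree, $\Sigma X_1+\Sigma X_2$ reduces to $\Sigma(X_1\cup X_2)$ in at most

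$$c\,\big(1+\|X_1\|+\|X_2\|-\|X_1\cup X_2\|\big)\tag{1}$$

steps, for a constant $c$. If one set is empty, use (C) and (U). If the tree is a leaf, factor and add the numerals. Otherwise a bounded number of (A) and (C) steps groups the two left parts together and the two right parts together. We recurse on each side where both parts are present. Only common prefixes are visited, which gives (1).

Now let a subcombinator $Q$ send $\tau$ to $\tau'$, and let $Y$ be a set of leaves of $\tau'$ on which the output depends. We claim that $\Sigma Y$ reduces to $\Sigma X$, for some such set $X$ in $\tau$, in at most

$$c'|Q|+c\,(\|Y\|-\|X\|)$$

steps, for a large enough constant $c'$. If $Y=\emptyset$, take $X=\emptyset$. Otherwise we argue by induction on $Q$.

- For $\mathsf{id}$ and the projections no step is needed, and $\|X\|\le\|Y\|+1$.
- For a composite, treat the second factor and then the first. The bounds telescope.
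- For an operation or a constant, expand the single call by (sub), (β), (lin) and arithmetic. Both the cost and $\|X\|$ are bounded.
- For $\langle Q_1,Q_2\rangle$, the set $Y$ splits into $Y_1,Y_2$ with $\|Y\|=1+\|Y_1\|+\|Y_2\|$. If one part is empty, treat only the other. Otherwise treat both and combine them by (1). Adding the three bounds gives the claim.

Applied to $P$, the claim gives a sum of calls to distinct input nodes in $O(|P|)$ steps. We expand these calls and collect the bindings, innermost first. By the chain rule, $(z^*\underline1)\theta$ denotes the gradient of $z$, and each step preserves this denotation. ∎

**Theorem 6.** *Let $t$ be a program with $n$ inputs and width at most $w$, where $w\ge2$. For every $\mathbf r$, the term $\mathrm{Grad}(t,\mathbf r)$ has an evaluation of length $O(n+m(t)\log w)$, which yields the gradient of $t$ at $\mathbf r$.*

*Proof.* By Lemmas 4 and 5, it suffices to compute the output node with a combinator of size $O(m(t)\log w)$.

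Assign one of $w+2$ registers to each variable, so that the free variables of any subterm have distinct registers. This can be done from the root downwards, since a binder introduces at most two variables and has at most $w$ registers to avoid.

An environment is represented by a balanced tree of registers, each holding the tree of a value or a blank. A closure is represented by its environment. There are combinators of size $O(\log w)$ for reading and writing a register. The reader $\mathsf{get}_x$ is a sequence of projections. The writer $\mathsf{put}_x$ acts on a pair of an environment and a value, and is defined on register addresses by

$$\mathsf{put}_\varepsilon=\mathsf{snd},\qquad\mathsf{put}_{0i}=\big\langle\langle\mathsf{fst};\mathsf{fst},\ \mathsf{snd}\rangle;\mathsf{put}_i,\ \ \mathsf{fst};\mathsf{snd}\big\rangle,$$

and symmetrically for addresses $1i$.

We translate each judgment $E\vdash u\Downarrow v$ into a combinator. It sends any tree representing $E$ on $\mathrm{fv}(u)$ to a tree representing $v$. If $P_1,P_2,\dots$ translate the premises in evaluation order, the translation is:

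| Term | Combinator |
|---|---|
| variable $x$ | $\mathsf{get}_x$ |
| numeral $\underline r$ | $\underline r$ |
| abstraction | $\mathsf{id}$ |
| pair | $\langle P_1,P_2\rangle$ |
| operation $f$ | $\langle P_1,\dots,P_k\rangle;f$ |
| application of a closure with parameter $x$ | $\langle P_1,P_2\rangle;\mathsf{put}_x;P_3$ |
| binding of $x$ | $\langle\mathsf{id},P_1\rangle;\mathsf{put}_x;P_2$ |

A pair pattern uses two writes. Each judgment contributes $O(\log w)$ constructors. ∎

Church lists of numerals have bounded width. The recurrent network of [1, Sect. 6] therefore has constant overhead on lists of any length, with all rearrangements counted. In the general setting of [1] we obtain the following.

**Corollary 7.** *Suppose that $t$ reduces to a graph $G$ by $m$ steps (β), (pair), (sub) and (gc), modulo $\equiv$. Then $\mathrm{Grad}(t,\mathbf r)$ has an evaluation of length $O(n+m+|G|\log(2|G|))$.*

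*Proof.* The transformation preserves $\equiv$ and sends each of these steps to a step of the same kind [1, Lemma 5.4]. Apply Theorem 6 to $G$, whose running time and width are $O(|G|)$. ∎

For conservative strategies the two translations match on each graph.

**Theorem 8.** *Let $G$ be maximally shared and numeral-free, and let $L$ be the least length of a conservative evaluation of $\mathrm{Grad}(G,\mathbf r)$. Then $|G|+L=\Theta(|G|+\kappa(G))$, uniformly in $G$ and $\mathbf r$.*

*Proof.* Lemma 1 gives a run of length at most $L$ from a tree of distinct variables to $U(G)$. Since arities are bounded, that tree has $O(1+L)$ leaves. Lemma 3 gives $\kappa(G)=O(1+L)$.

Conversely, take a combinator of size $\kappa(G)$. Each operation on which its output depends produces a subexpression of $U(G)$, and this is the unfolding of exactly one node. So the combinator computes the output node, and Lemmas 4 and 5 apply. Their reductions make no merge and fire no (β), (fac), (A) or (C) under an abstraction, so they are conservative. ∎

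## 6 An Example: A Hard Recurrent Network

Fix $k\ge2$ and a permutation $\pi$ of $\{1,\dots,k\}$. Our layer has a scalar state $s$ and parameters $p_1,\dots,p_k$. It computes a chain of products and adds them in the order $\pi$, bracketed to the left:

$$H_\pi=(h_{\pi(1)}+\dots+h_{\pi(k)})[h_k:=h_{k-1}\cdot p_k]\cdots[h_1:=s\cdot p_1].$$

Let $G_{\pi,0}=x$ and $G_{\pi,T+1}=H_\pi[s:=G_{\pi,T}]$. For $T\ge1$, the graph $G_{\pi,T}$ has $k+1$ inputs and width $k+1$. Its size and running time are $\Theta(Tk)$. Apart from the parameters, its nodes unfold to the following expressions, where $0\le t<T$:

$$s_0=x,\quad h_{t,0}=s_t,\quad h_{t,i}=h_{t,i-1}\cdot p_i,\quad S_{t,j}=h_{t,\pi(1)}+\dots+h_{t,\pi(j)}\ \ (2\le j\le k),\quad s_{t+1}=S_{t,k}.$$

The point $\mathbf 2=(2,\dots,2)$ separates $G_{\pi,T}$. To see this, put $M=2^{k+1}-2$. The derivative of $h_{t,i}$ with respect to $x$ is $2^iM^t$, and that of $S_{t,j}$ is $M^t$ times a sum of $j$ distinct powers of two. For $i\ge1$ and $j\ge2$ these numbers are distinct and lie in $[2M^t,M^{t+1}]$. The intervals for different $t$ are disjoint, and the gradients of the inputs are distinct unit vectors.

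### 6.1 The unrolled network

**Theorem 9.** *There is $c>0$ such that the following holds for all large $k$, for all but at most $\sqrt{k!}$ permutations $\pi$, and for all $T\ge1$. Let $G$ be any graph with $U(G)=s_T$. Under $(\star)$, every reduction from $\mathrm{Grad}(G,\mathbf r)$ to a factored result contains at least $c\,Tk\log k$ steps of kind (A), (C) or (fac).*

*Proof.* Let $g$ be an auxiliary unary symbol, and let $F_\pi=g^{\pi(1)}(y)+\dots+g^{\pi(k)}(y)$. This expression determines $\pi$. Numeral-free combinators over $\{g,+\}$ have seven constructors, so at most $8^q$ of them have size at most $q$. Call $\pi$ *hard* if every such combinator sending $y$ to $F_\pi$ has size greater than $\frac1{12}k\log k$. At most $k^{k/4}\le\sqrt{k!}$ permutations are not hard.

Fix a hard $\pi$ and a reduction with $K$ steps of the three kinds, and consider the run given by Lemma 1. We shall obtain $T$ combinators for $F_\pi$ whose total size is $O(Tk+K)$.

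*Tokens and marks.* We follow the individual leaves through the run and call them *tokens*. Rotations and swaps only move tokens. A copy consumes one token and produces two, and an operation consumes its arguments and produces one.

Let $\omega_t$ be the first move that produces a token labelled $s_t$, and let $\omega_0$ be the start of the run. These moments occur in increasing order. *Window $t$* consists of the moves after $\omega_t$, up to and including $\omega_{t+1}$.

The *$t$-marked* tokens are defined backwards, starting from the token produced by $\omega_{t+1}$. For a marked token:

- if a copy produced it, mark the token that was copied;
- if an operation with output $S_{t,j}$ produced it, mark both arguments;
- if any other operation produced it, mark only the first argument.

Two facts follow. For each $j$, exactly one $t$-marked token labelled $S_{t,j}$ is produced by an operation. Every $t$-marked token not labelled by some $S_{t,j}$ is labelled by a subexpression of $h_{t,k}$, and marking proceeds from it along a single backward path.

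*Principal moves.* The *block* of a tagged move is the segment given by Lemma 1(2). A token is *inside* the block if it belongs to the block's subtree at some time during the segment, endpoints included. The last move of a block is an operation, which produces its *output* token. All other tokens inside are consumed within the block, and their labels are subexpressions of the label of the output. Blocks of distinct moves with the same tag are disjoint in time, because $B_\sigma$ contains $\sigma$ only once. Their outputs have the same label.

Call a tagged move *principal* if it is the first move with its tag, or if the output of its block is a $t$-marked token labelled $S_{t,j}$ for some $t,j$. By the first fact above, each tag has at most two principal moves. Hence there are at most $2K$ in all.

**Claim.** *Let $\mu$ be a non-principal tagged move that precedes $\omega_{t+1}$, and suppose that a $t$-marked token is inside its block. Then the output $o$ of the block is labelled by a subexpression of $h_{t,k}$. Moreover, all $t$-marked tokens inside the block lie on one backward path from $o$. In particular, no two of them exist at the same time.*

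Since $\mu$ is not the first move with its tag, the label of $o$ was already produced before $\mu$. It therefore does not contain $s_{t+1}$, and the token produced by $\omega_{t+1}$ is not inside the block. Every $t$-marked token leads to that token through marked tokens, and such a path can leave the block only through $o$. So $o$ is $t$-marked, and every $t$-marked token inside is reached by marking from $o$. Since $\mu$ is not principal, $o$ is not labelled by any $S_{t,j}$. The second fact above now proves the claim.

*One combinator per window.* Restrict the trees in window $t$ to their $t$-marked tokens, contracting unary vertices. Relabel $h_{t,i}$ by $g^i(y)$, each $S_{t,j}$ by the corresponding partial sum of $F_\pi$, and everything else by $y$.

At the start of the window no label properly contains $s_t$, so all the restricted leaves are labelled $y$. There are at most $k$ of them, because marking branches at only $k-1$ additions. At the end of the window the restricted tree is the leaf $F_\pi$.

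Each move either leaves the restricted tree unchanged or acts on it as one move. A rotation or swap can change it only if two marked tokens are involved, and a copy only if both its products are marked. By the claim, such moves are principal. Let $a_t$ be the number of principal moves in the window.

The operations that change the restricted tree are the $k-1$ additions, and the multiplications that produce a $t$-marked $h_{t,i}$ with $i\ge1$. Call these multiplications *counted*, and let $b_t$ be their number. The initial restricted tree can be built from $y$ by a combinator of size $O(k)$. Lemma 3 and hardness therefore give, for an absolute constant $C$,

$$\tfrac1{12}\,k\log k\le C\,(k+a_t+b_t).\tag{2}$$

The windows are disjoint, so $\sum_ta_t\le2K$.

*Bounding recomputation.* Fix $i$, and suppose that $n_i$ counted multiplications, over all windows, consume a token labelled $p_i$. The result is factored, so all these tokens descend by copies from one initial token. Hence there are $n_i-1$ copies of $p_i$ each of whose two products leads, through copies, to a counted multiplication. We show that every such copy $\mu$ is principal.

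Choose one counted multiplication on each side of $\mu$. They produce two distinct tokens, a $t$-marked $h_{t,i}$ and a $t'$-marked $h_{t',i}$. Both multiplications belong to the block of $\mu$, since no token labelled $p_i$ survives that block. Also, $\mu$ precedes both $\omega_{t+1}$ and $\omega_{t'+1}$.

Suppose that $\mu$ is not principal. By the claim, the label of the block's output is a subexpression of both $h_{t,k}$ and $h_{t',k}$. It also contains $h_{t,i}$ and $h_{t',i}$, which forces $t=t'$. The two tokens then lie on one backward path, have the same label, and are both produced by operations. This is impossible, because labels strictly shrink when the path crosses an operation.

Summing over $i$ gives $\sum_tb_t\le k+2K$. Summing (2) over $t$ then gives

$$\tfrac1{12}\,Tk\log k\le C\,(Tk+k+4K),$$

which proves the theorem for large $k$. ∎

**Corollary 10.** *For large $k$, hard $\pi$ and every $T\ge1$, the shortest evaluation of $\mathrm{Grad}(G_{\pi,T},\mathbf 2)$, over all strategies, has length $\Theta(Tk\log k)$. Thus the factor $\log w$ in Theorem 6 is optimal. For $T\le k$, the length is $\Theta(|G|\log|G|)$ with $G=G_{\pi,T}$.*

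*Proof.* Combine Theorems 6 and 9, using that $\mathbf 2$ separates $G_{\pi,T}$. ∎

Theorem 9 is insensitive to two natural extensions of the calculus. One may add, at no cost, any sound rules that rewrite binder-free arithmetic terms of type $\mathsf R$ into such terms, for instance constant folding or distributivity. They change neither meanings nor denotations in Lemma 1. One may also replace (A) and (C) with any finite set of rules that each reorder and rebracket a fixed number of summands. Each is a bounded sequence of (A) and (C) steps, so only the constant changes.

### 6.2 Reducing the layer before unrolling it

The same network has the higher-order description

$$\mathsf{Net}_{\pi,T}=\big(\underbrace{\varphi(\varphi(\cdots\varphi}_{T}\,x))\big)[\varphi:=\lambda s.H_\pi].$$

It is suggested in [1, Sect. 6] that one should reduce a transformed layer before duplicating it. The saving described there is at most linear in the size of the unrolled network. Once rearrangements are counted, the same idea changes the order of growth.

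Call an evaluation of $\mathrm{Grad}(\mathsf{Net}_{\pi,T},\mathbf r)$ *graph-first* if it passes through $\mathrm{Grad}(G,\mathbf r)$ for some graph $G$ obtained from $\mathsf{Net}_{\pi,T}$ by (β), (pair), (sub), (gc) and $\equiv$. Its other steps are unrestricted.

**Theorem 11.** *Let $k$ be large, $\pi$ hard and $T\ge k$. Every graph-first evaluation of $\mathrm{Grad}(\mathsf{Net}_{\pi,T},\mathbf 2)$ has length $\Omega(Tk\log k)$, whereas some evaluation has length $O(Tk)$.*

*Proof.* Interpret $\mathsf R$ as the set of subexpressions of $s_T$, with an operation undefined when its result falls outside this set. Extend this to the call-by-value model of partial functions, in which applications, pairs and bindings are strict. The four rules and $\equiv$ preserve the interpretation, and $\mathsf{Net}_{\pi,T}$ is interpreted by $s_T$.

Any graph $G$ so obtained is therefore numeral-free and has $U(G)=s_T$. By strictness, all its nodes unfold to subexpressions of $s_T$. Hence $\mathbf 2$ separates $G$, and Theorem 9 gives the lower bound.

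For the upper bound, name the inputs and carry out the forward phase of Lemma 4 on $\overleftarrow{\mathbf D}(H_\pi)$, under $\lambda s$. The single blocked pattern $[\langle y,y^*\rangle:=s]$ is moved outwards by $\equiv$. Primal quantities stay bound to variables instead of being evaluated. This takes $O(k)$ steps.

Next, work inside the backpropagator of the layer's output. To expand a call, apply (sub) and (β), and move the new scalar binding out of the sum by $\equiv$. Expand the additions first. Then, for $i=k,\dots,1$, bring together the at most two calls to $h_i^*$, factor them, and expand the remaining call. Each round needs $O(k)$ rearrangements, since the sum has $O(k)$ summands. After $O(k^2)$ steps the transformed layer is

$$\lambda s.\,\big\langle u,\ \lambda a.(y^*u_0+W)\gamma\big\rangle\theta\,[\langle y,y^*\rangle:=s],$$

where $W$ calls the backpropagator of each parameter once. The lists $\gamma$ and $\theta$ bind only values and scalar arithmetic terms. Each backpropagator was expanded once, so this term has size $O(k)$.

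Now perform the $T$ applications, innermost first. Each takes $O(k)$ substitutions and arithmetic steps, and produces a backpropagator $s_{t+1}^*$ of size $O(k)$.

In the backward phase, expanding a call $s_{t+1}^*\underline q$ takes $O(k)$ steps and gives $s_t^*\underline{q'}+W_t$. All the sums $W_t$ have the order and bracketing of $W$. By one (A) step and (1), $W_t$ is added to the accumulated sum in $O(k)$ steps. Finally we expand the calls to the inputs and collect the bindings. The total is $O(k^2+Tk)=O(Tk)$. ∎

For $T=k$, the unrolled size is $N=\Theta(k^2)$, and the two costs are $\Omega(N\log N)$ and $O(N)$.

## 7 Conclusion and Perspectives

**On the cost model.** With local rules for sums, $\overleftarrow{\mathbf D}$ has constant overhead over call-by-value evaluation on programs of bounded width, and worst-case overhead $\Theta(\log w)$ at width $w$. Recovering a uniform constant for this transformation requires more than a better strategy, better scalar arithmetic or finitely many further rearrangement rules. Treating sums as multisets is one way to obtain it, and our bounds measure the work which that convention leaves to the implementation.

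**On modularity.** Theorem 11 shows that reduction under λ can pay for the wiring of a layer once and reuse it. The proof uses the fact that the layer has a single real output. We have not determined whether such amortization is possible for all higher-order programs. Nor have we extended Theorem 8 beyond conservative strategies.

**On explicit examples.** Almost all permutations are hard, but our proof exhibits none. By Theorem 8, an explicit family of maximally shared, numeral-free graphs with superlinear conservative cost is the same thing as an explicit such family with superlinear point-free size.
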